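# Global Optimality of Independent Policy Learning in Carrier-Sensing Random Access Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-agent reinforcement learning (MARL) lets each device in a random access (RA) network learn for itself when to transmit. The team objective has nearly worthless local maxima, and existing guarantees for such learners either stop at an equilibrium or contain an uncontrolled bias term. We show that listen-before-talk overcomes this obstacle. Let $\sigma$ be the length of an idle slot relative to a packet, and let $n$ be the total number of transmit options. From a quiet initial policy, unmodified independent natural policy gradient comes within $O(\sqrt{\sigma}\log n)$ of the best centralized scheduler that serves one device at a time, for arbitrary Markov dynamics and rewards. When that scheduler is globally optimal and $\sigma$ is small, the gap is $O(\sqrt{\sigma\log n})$, and this rate is tight. Down-weighting idle slots in the learning signal then removes the gap, even without carrier sensing. Finally, a contention window that does not depend on the number of devices makes every equilibrium at which collisions do not help optimal up to $(\sqrt{3\sigma}+\sigma)/(1-\gamma)$, where $\gamma$ is the discount factor. No other window improves the leading term.

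## 1 Introduction

**1) Background and Motivations:** Oh et al. [1] propose a fully decentralized actor-critic method for RA networks. Each device evaluates the current policy with a pretrained foundation model (FM), exchanges scalar rewards with its neighbors, and updates its own transmit policy. Their analysis bounds the distance to the global optimum by a vanishing term plus several error floors. One floor, $O(\sqrt{\epsilon_{\rm bias}})$, measures how well the joint advantage is fitted by the devices' separate score functions. No bound on it is derived from the network.

This floor reflects a real difficulty. Suppose a device with a poor channel transmits with probability one. Any other device that transmits causes a collision, and if the incumbent waits, nothing is delivered. The policy is a strict local maximum however poor the incumbent is, even with perfect critics. This raises the question behind the whole approach: *do devices that learn independently find the globally optimal schedule?*

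**2) Carrier Sensing as an Implicit Coordinator:** Our answer rests on the listen-before-talk (LBT) protocol, which [1] includes in its model but does not use in its analysis. Under LBT an idle slot costs only a fraction $\sigma$ of a packet. We show that the Bellman equation then limits how quickly learning can raise the total attempt rate, at every state. Locking in a poor incumbent requires a large attempt rate and is therefore slow. A better device gains ground exponentially fast and takes over first.

**3) Our Approach and Contributions:** We study independent natural policy gradient (NPG), the standard multiplicative update of each device's own action probabilities.

- We prove a finite-time *global* guarantee with no bias term (Theorem 1). It does not depend on the number of states and depends logarithmically on the number of devices. Critic, FM and consensus errors enter linearly.
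- We show that the rate $\sqrt{\sigma\log n}$ is tight and that the quiet start is necessary (Theorem 2).
- We remove the dependence on $\sigma$ by reweighting idle slots (Corollary 1). If the optimal action in each state is a unique single transmission, the learners converge to the exact optimum.
- We determine the worst equilibrium under the best contention window, including its leading constant (Theorem 3). This result applies to any algorithm that converges to an equilibrium.

## 2 Related Work

**1) Classical Analysis of Carrier Sensing:** With many identical devices, the best throughput of slotted nonpersistent carrier sensing is about $1/(1+\sqrt{2\sigma})$ [11, 12]. Adaptive carrier sensing uses independent backoff clocks to sample a Gibbs distribution over schedules, and thereby optimizes throughput or a concave utility of long-run rates [13, 14]. These works supply the intuition that rare independent attempts implement a softmax over devices. They do not treat general Markov objectives or policy gradient dynamics. Inefficient equilibria among selfish devices are studied in [15], whereas our devices share one objective.

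**2) Learning-Driven RA Optimization:** Centrally trained MARL schemes such as [18] are evaluated empirically. The consensus-based method of [2] has stationarity guarantees. The closest work is [1], which builds on the neural actor-critic analysis of [3] and has the bias term described above. Its actors take plain gradient steps. Our Theorems 1 and 2 concern natural gradient steps.

**3) Independent Learning in Markov Teams:** Independent learners are known to approach Nash equilibria of Markov potential games [4–7]. Those equilibria can be arbitrarily poor. Global guarantees have been obtained by assuming that the game is smooth [8], by letting agents condition on the actions of earlier agents [9], or by randomized search over policies [17]. To our knowledge, none of these gives a global guarantee for simultaneous independent gradient updates on a general collision channel.

We borrow three ideas. Tracking the log-probability of an optimal action comes from single-agent NPG analysis [10]. Monotone improvement under small independent steps appears in [5, 6]. Weighting temporal-difference (TD) errors unequally is used in hysteretic learning [16], where the weight depends on the sign of the error. The main new ingredient is the load inequality in Lemma 1.

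## 3 System Model and Problem Formulation

### 3.1 Network and Access Protocol

There are $K$ devices and a finite state set $\mathcal S$. All devices observe the state, which may contain ages, queues and channel statistics. Whenever the channel is clear, device $k$ either waits ($a_k=0$) or transmits in a mode $m\in\{1,\dots,M\}$, such as a power level. The binary model of [1] has $M=1$.

We call $i=(k,m)$ an *option* and put $n=KM$. Let $e_i$ be the joint action in which only option $i$ is used, and let $0$ be the joint action in which everyone waits. Every other joint action is a *collision*.

The team reward $r(s,a)\in[0,1]$ and the transition kernel $P(\cdot\mid s,a)$ are arbitrary. We allow $P$ to be substochastic, with the missing mass ending the reward stream.

A policy is a product $\pi(a\mid s)=\prod_k\pi_k(a_k\mid s)$. We describe it by its odds
$$
z_{k,m}(s)=\frac{\pi_k(m\mid s)}{\pi_k(0\mid s)},\qquad Z_k(s)=\sum_m z_{k,m}(s),\qquad G(s)=\sum_k Z_k(s),
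$$
and call $G(s)$ the *load*.

### 3.2 Time Accounting

A busy period is one full step, discounted by $\gamma\in[0,1)$. An idle slot is a fraction $\sigma\in(0,1]$ of a step. With probability $\sigma$ the step with $a=0$ takes place. Otherwise there is no reward, discounting or transition. Taking $\sigma=1$ gives slotted ALOHA, and also the convention of [1], which discounts all decision slots equally.

Define
$$
Q^\pi(s,a)=(1-\gamma)r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)V^\pi(s').
$$
The *advantage*, or mean TD error of a slot, is
$$
A^\pi(s,a)=
\begin{cases}
Q^\pi(s,a)-V^\pi(s), & a\ne0,\\
\sigma\,\big(Q^\pi(s,0)-V^\pi(s)\big), & a=0.
\end{cases}\tag{1}
$$
The value $V^\pi$ is determined by the Bellman equation $\mathbb E_{a\sim\pi(\cdot\mid s)}A^\pi(s,a)=0$. Equivalently, it is the value in the ordinary Markov decision process (MDP) $(r,P,\gamma)$ of the policy
$$
\mu^\pi(a\mid s)=\frac{\pi(a\mid s)\,\sigma^{\mathbf 1\{a=0\}}}{\omega^\pi(s)},\qquad \omega^\pi(s)=1-(1-\sigma)\pi(0\mid s).\tag{2}
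$$
Hence $V^\pi\in[0,1]$, the values $A^\pi(s,\cdot)$ lie in an interval of length one containing zero, and $|A^\pi(s,0)|\le\sigma$. The value of a deterministic policy does not depend on $\sigma$.

### 3.3 Benchmarks

Let $V^*$ be the optimal value over all centralized policies. Let $V^\sharp$ be the optimal value over centralized schedulers that select exactly one option in every state.

We call the network *regular* if $V^\sharp=V^*$. This means that an optimal scheduler never needs to idle or to cause a collision, as one expects on a saturated collision channel.

## 4 Independent Natural Actor-Critic for RA Networks

### 4.1 Algorithm Design

Let $A_k^\pi(s,b)=\mathbb E[A^\pi(s,a)\mid a_k=b]$, and put
$$
g_{k,m}^\pi(s)=A_k^\pi(s,m)-A_k^\pi(s,0).
$$
This quantity involves only the team TD error and the device's own action.

> **Algorithm 1 (Independent NPG).** For $t=0,1,\dots$, every device $k$ does the following in parallel.
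> 1. Evaluate the current policy $\pi_t$ with its own critic, using the exchanged rewards.
> 2. Form an estimate $\hat g_{k,m}$ of $g^{\pi_t}_{k,m}$ for each mode $m$.
> 3. Update $z_{k,m}(s)\leftarrow z_{k,m}(s)\exp\big(\eta\,\hat g_{k,m}(s)\big)$.

The algorithm uses no cap, regularizer or load control. We write $V_t$ for $V^{\pi_t}$, and similarly $A_t$, $G_t$ and $\omega_t$.

### 4.2 Theoretical Performance Analysis

**Assumption 1 (Quiet Start).** Initially $G(s)\le\sqrt\sigma$ and $z_i(s)\ge\sqrt\sigma\,e^{1-L}$ for all $s$ and $i$.

The uniform choice $z_i=\sqrt\sigma/n$ gives $L=1+\log n$.

**Assumption 2 (Estimation Error).** At every iteration, $|\hat g_i(s)-g_i^{\pi_t}(s)|\le\epsilon$ for all $s$ and $i$.

The errors may be adversarial and may differ between devices. Suppose the critics have uniform error $\epsilon_1$, the consensus rewards have error $\epsilon_2$, and sampling and actor fitting add $\epsilon_3$. Then we can take $\epsilon=2(\epsilon_1+\epsilon_2)+\epsilon_3$. In particular, each device may use a different frozen FM.

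**Theorem 1 (Global Guarantee).** *Let Assumptions 1 and 2 hold and let $0<\eta\le1/16$. There is an absolute constant $C$ with the following properties.*

*(a) In every network, after $N=\lfloor 1/(\eta(100\sqrt\sigma+\epsilon))\rfloor$ iterations,*
$$
\max_s\big(V^\sharp(s)-V_N(s)\big)\le\frac{C\,L\,(\sqrt\sigma+\epsilon)}{1-\gamma}.
$$

*(b) If the network is regular and $\sigma L^3\le10^{-8}(1-\gamma)^2$, then after $N=\lfloor 1/(\eta(\sqrt{\sigma/L}+\epsilon))\rfloor$ iterations,*
$$
\max_s\big(V^*(s)-V_N(s)\big)\le\frac{C\,(\sqrt{\sigma L}+\epsilon L)}{1-\gamma}.
$$

*If $\epsilon=0$, then $V_t(s)$ is nondecreasing in $t$, so both bounds hold at all later iterations.*

*Proof Sketch.* In continuous time, the Bellman equation gives $\dot G\le\sigma+2G^2$ at every state. The load therefore stays of order $\sqrt\sigma$ for a time of order $1/\sqrt\sigma$. Meanwhile, the log-odds of the best option grow at the rate of its advantage, up to an error of at most $G$. These odds cannot exceed the load, so the time-averaged advantage is $O(L\sqrt\sigma)$. Section 5.2 gives the full proof.

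Three points deserve emphasis. **First**, the bias term of [1] is replaced by a physical parameter of the channel. **Second**, the number of devices enters only through $L$, including in the error term. **Third**, part (a) makes no assumption about what a collision does. It applies to any cooperative Markov game in which waiting together is cheap.

**Theorem 2 (Tightness).** *Let $M\ge1000$, $\sigma\log M\le1$, $y_0\in[\sigma,1]$ and $0<\eta\le1/16$. There is a regular one-state network with $K=2$ and $\gamma=0$ that has the following property. If each device starts with total odds $y_0$, split equally among its modes, then Algorithm 1 with $\epsilon=0$ satisfies*
$$
V^*-V_t\ge\tfrac1{50}\max\big\{y_0,\sqrt{\sigma\log M}\big\}\qquad\text{for all }t.
$$

Taking $y_0=\sqrt\sigma/2$ matches Theorem 1(b). Taking $y_0=1$ shows that starting from transmit probability $1/2$ can leave a constant gap, however small $\sigma$ is.

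The floor can nevertheless be removed. Choose any $\sigma'\in(0,1]$, and let every actor and critic multiply the TD error of an idle slot by $\sigma'/\sigma$. By (1), the mean TD errors become exactly those of the same network with parameter $\sigma'$. We call this *idle reweighting*, and we read Assumptions 1 and 2 with $\sigma'$ in place of $\sigma$.

**Corollary 1 (No Floor).** *Consider a regular network with any $\sigma\in(0,1]$, and run Algorithm 1 with idle reweighting.*

*(a) Stop as in Theorem 1(a). Independently for each state, draw one joint action $d(s)$ from the distribution (2) with parameter $\sigma'$, and keep it. Then for every $s$,*
$$
\mathbb E\big[V^*(s)-V^d(s)\big]\le\frac{CL(\sqrt{\sigma'}+\epsilon)}{(1-\gamma)^3}.
$$

*(b) Suppose $\epsilon=0$, and suppose each state has an optimal joint action $a^*(s)$ with $Q^*(s,a)\le V^*(s)-\Delta$ for all $a\neq a^*(s)$, where $\Delta>0$. If $\sqrt{\sigma'}\le(1-\gamma)\Delta/(2CL)$, then $\pi_t$ itself converges to $a^*$ geometrically.*

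The draw in (a) is decentralized. Each device stores the action it took in the first busy slot at $s$. After an idle slot, a shared coin of bias $\sigma'$ decides whether to store "wait" or to try again.

In (b), take $\eta=1/16$ and the largest permitted $\sigma'$. Playing $a^*$ with probability at least $1-\xi$ in every state then takes a number of iterations polynomial in $L$, $1/\Delta$, $1/(1-\gamma)$ and $\log(1/\xi)$.

### 4.3 Contention Windows and Equilibria

We next remove the dependence on the algorithm and its initialization. A minimum contention window imposes a cap $Z_k(s)\le c_k$. A capped policy is an *equilibrium* if, for all $k$ and $s$, the distribution $\pi_k(\cdot\mid s)$ maximizes the mean of $A_k^\pi(s,\cdot)$ subject to its cap. By the policy gradient theorem, these are the first-order stationary points of $\sum_sV^\pi(s)$ over capped policies.

Here we assume that all collisions at a state have the same effect. In exchange, we allow a more general idle slot:
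$$
A^\pi(s,0)=r_0(s)+\sum_{s'}P_0(s'\mid s)V^\pi(s')-V^\pi(s).
$$
We require $r_0,P_0\ge0$, row sums of $P_0$ at most some $\gamma_0<1$, and $r_0(s)+\sum_{s'}P_0(s'\mid s)\le1$. This permits ages that advance in every slot. The only further requirement is that *one idle slot costs the optimal scheduler at most $\sigma$*, that is, $A^*(s,0)\ge-\sigma$. Model (1) is a special case.

**Theorem 3 (Sharp Price of Anarchy).**

*(a) Let $c_k=\sqrt{\sigma/3}$ for all $k$. Every equilibrium $\pi$ at which collisions have nonpositive advantage satisfies*
$$
\max_s\big(V^*(s)-V^\pi(s)\big)\le\frac{\sqrt{3\sigma}+\sigma}{1-\gamma}.
$$

*(b) For $K\ge4$, $M=1$ and any caps $c_1,\dots,c_K$, some one-state network has such an equilibrium with*
$$
V^*-V^\pi\ge\frac{\sqrt{3\sigma}}{1-\gamma+\sqrt{3\sigma}}.
$$

The condition on collisions can be enforced by using the TD target zero after a collision. The benchmark is then the best collision-free scheduler, and the true value of $\pi$ is at least its value in training. For comparison, identical devices with an optimally tuned common attempt rate already lose about $\sqrt{2\sigma}$ per packet [12].

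## 5 Complete Proofs

### 5.1 Two Lemmas

In this subsection we fix a state and a policy and omit both from the notation.

**Lemma 1 (Load Inequality).** *Let $\beta=\max\{0,\max_{a\ne0}A(a)\}$. Then*
$$
\text{(i)}\quad |g_i-A(e_i)|\le G,\qquad\qquad\text{(ii)}\quad\sum_iz_ig_i\le\sigma+2\beta G^2.
$$

*Proof.* Since $\mathbb EA=0$,
$$
A_k(0)=-\sum_mz_{k,m}A_k(m).\tag{3}
$$
Thus $|A_k(0)|\le Z_k$. Some device other than $k$ transmits with probability at most $G-Z_k$, so $|A_k(m)-A(e_{k,m})|\le G-Z_k$. These two bounds give (i).

By (3) and $\pi_k(m)=z_{k,m}/(1+Z_k)$,
$$
\sum_mz_{k,m}g_{k,m}=(1+Z_k)\sum_mz_{k,m}A_k(m)=(1+Z_k)^2\,\mathbb E\big[A\,\mathbf 1\{a_k\ne0\}\big].
$$
Put $W(a)=\sum_{k:a_k\ne0}(1+Z_k)^2$. Summing over $k$ and subtracting $\mathbb EA=0$ gives
$$
\sum_iz_ig_i=\mathbb E\big[A(a)\,(W(a)-1)\big].
$$
The action $a=0$ contributes $-\pi(0)A(0)\le\sigma$. For $a\ne0$ we have $W(a)\ge1$ and $A(a)\le\beta$. Finally, $\pi(0)\le1/(1+G)$, so
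$$
\mathbb E\big[(W-1)\mathbf 1\{a\ne0\}\big]=\sum_kZ_k(1+Z_k)-(1-\pi(0))\le G+G^2-\frac G{1+G}\le2G^2.\qquad\square
$$

**Lemma 2 (Ascent).** *Let $\epsilon\le1$ and $\eta\le1/16$, and let $\pi'$ be the updated policy. Then*
$$
\mathbb E_{a\sim\pi'}A^\pi(a)\ge\frac\eta4\sum_{k,m}\frac{z_{k,m}\,\hat g_{k,m}^2}{(1+Z_k)^2}-\frac\eta2\,\epsilon^2G.
$$

*Proof.* Let $X(a)=\sum_kX_k(a_k)$, where $X_k(0)=0$ and $X_k(m)=\hat g_{k,m}$. Define $X^0$ in the same way from $g$. The tilted distribution $\pi^\lambda\propto\pi e^{\lambda X}$ is a product, and $\pi^\eta=\pi'$. Put $\varphi(\lambda)=\mathbb E_{\pi^\lambda}A$, so that $\varphi(0)=0$.

By independence of the devices,
$$
\varphi'(0)=\operatorname{Cov}(A,X)=\operatorname{Cov}(X^0,X)\ge\tfrac12\operatorname{Var}X-\tfrac12\operatorname{Var}(X-X^0)\ge\tfrac12\operatorname{Var}X-\tfrac12\epsilon^2G.
$$
The range of $A$ has length at most one, and the range of each $X_k$ has length at most three. Hence
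$$
\varphi''(\lambda)=\mathbb E_{\pi^\lambda}\big[(A-\mathbb E_{\pi^\lambda}A)(X-\mathbb E_{\pi^\lambda}X)^2\big]\ge-\sum_k\operatorname{Var}_{\pi^\lambda}X_k\ge-e^{3\lambda}\operatorname{Var}X.
$$
Since $\eta e^{3\eta}\le1/2$, Taylor's formula gives $\varphi(\eta)\ge\frac\eta4\operatorname{Var}X-\frac\eta2\epsilon^2G$. The bound $\operatorname{Var}X_k\ge\pi_k(0)\sum_m\pi_k(m)\hat g_{k,m}^2$ completes the proof. $\square$

### 5.2 Proof of Theorem 1

Take $C=1200$. If $\epsilon>1-\gamma$ or $43\sqrt\sigma>1/4$, the bound in (a) exceeds one. The first condition also makes (b) trivial, and its hypothesis excludes the second. We therefore assume that neither holds. Put
$$
\tau=\eta N,\qquad\bar G=21(2\sqrt\sigma+\sigma\tau),\qquad R=L+\log\frac{2\bar G}{\sqrt\sigma}+\tau\bar G.
$$
In both parts, $\tau\epsilon\le1$ and $\bar G\le1/4$. Moreover:

- in part (a), $\bar G\le43\sqrt\sigma$, $2\bar G\tau\le1$ and $R\le6L$;
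- in part (b), $\bar G\le63\sqrt{\sigma L}$, $R\le70L$ and $2\bar GR\le1-\gamma$.

We prove by induction that $G_t(s)\le\bar G$ for all $s$ and all $t\le N$. This holds at $t=0$. Suppose it holds for all $t<T$, where $T\le N$. Write $Y_t=\sigma+G_t$ and $H_t=\sum_iz_i\hat g_i^2$, evaluated at iteration $t$.

**Step 1: Values.** Let $P_{t+1}$ be the transition matrix under $\mu^{\pi_{t+1}}$. By (1) and (2),
$$
V_{t+1}-V_t=\frac{\mathbb E_{\pi_{t+1}}A_t}{\omega_{t+1}}+\gamma P_{t+1}(V_{t+1}-V_t).\tag{4}
$$
If $\epsilon=0$, then Lemma 2 and (4) give $V_{t+1}\ge V_t$ at every iteration, whatever the load. This proves the last sentence of the theorem.

For $t<T$ we have $|\eta\hat g_i|\le1/8$, so $0.88\,G_t\le G_{t+1}\le1.14\,G_t$. Consequently,
$$
\frac{G_t}2\le\frac{G_{t+1}}{1+G_{t+1}}\le\omega_{t+1}\le\sigma+G_{t+1}\le1.14\,Y_t.
$$
By Lemma 2, the first term in (4) is at least $\eta H_t/(8Y_t)-\eta\epsilon^2$ at each state. Iterating (4) gives
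$$
V_{t+1}-V_t\ge\frac{\eta H_t}{8Y_t}-\frac{\eta\epsilon^2}{1-\gamma}.\tag{5}
$$
Sum (5) over $t<T$. Since values lie in $[0,1]$ and $\tau\epsilon^2\le1-\gamma$,
$$
\sum_{t<T}\frac{\eta^2H_t}{Y_t}\le16\eta\le1.\tag{6}
$$

**Step 2: The benchmark option.** Let $i(s)$ be the option chosen at $s$ by a scheduler attaining $V^\sharp$. Its odds start at no less than $\sqrt\sigma e^{1-L}$. At time $T$ they are at most $G_T\le2\bar G$. By Lemma 1(i), iteration $t$ increases their logarithm by at least $\eta\big(A_t(s,e_{i(s)})-\bar G-\epsilon\big)$. Therefore
$$
\eta\sum_{t<T}A_t(s,e_{i(s)})\le R.
$$
Let $P^\sharp$ be the transition matrix of this scheduler. Then
$$
V^\sharp-V_t=A_t(\cdot,e_{i(\cdot)})+\gamma P^\sharp(V^\sharp-V_t).
$$
Summing over $t$ and iterating gives, at every state,
$$
\eta\sum_{t<T}\big(V^\sharp-V_t\big)\le\frac R{1-\gamma}.\tag{7}
$$

**Step 3: The load.** Use $e^x\le1+x+x^2$ for $|x|\le1$, together with Lemma 1(ii), to obtain
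$$
G_{t+1}\le G_t+\eta\big(\sigma+2\beta_tG_t^2+\epsilon G_t\big)+\eta^2H_t.
$$
Hence
$$
Y_{t+1}\le Y_t\exp\big(2\eta\beta_t\bar G+\eta\epsilon+\eta^2H_t/Y_t\big)+\eta\sigma.
$$
Unrolling this recursion and applying (6) gives
$$
Y_T\le(2\sqrt\sigma+\sigma\tau)\exp\Big(2+2\bar G\,\eta\sum_{t<T}\beta_t\Big).
$$

It remains to bound the last term in the exponent by one. In part (a), $\beta_t\le1$ and $2\bar G\tau\le1$. In part (b), $Q^{\pi_t}(s,a)\le V^*(s)$ gives $\beta_t\le V^*-V_t$, and we apply (7) with $V^\sharp=V^*$ and $2\bar GR\le1-\gamma$. In both cases $G_T\le e^3(2\sqrt\sigma+\sigma\tau)\le\bar G$, which completes the induction.

**Step 4: The last iterate.** By (5), $V_N\ge V_t-\epsilon/(1-\gamma)$ for every $t<N$. Combining this with (7) at $T=N$ gives
$$
V^\sharp-V_N\le\frac{R/\tau+\epsilon}{1-\gamma}.
$$
The quantity rounded down to define $N$ is at least one. Thus $1/\tau\le2(100\sqrt\sigma+\epsilon)$ in (a), and $1/\tau\le2(\sqrt{\sigma/L}+\epsilon)$ in (b). Both bounds follow. $\square$

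### 5.3 Proof of Theorem 2

**The network.** Put $\delta=\frac1{25}\max\{y_0,\sqrt{\sigma\log M}\}$ and $b=1-\delta\ge0.96$. Device 2 earns $b$ in every mode. Device 1 earns $1$ in its first mode and $0$ in its other modes. Idle slots and collisions earn $0$, so $V^*=1$.

Let $y$ be the total odds of device 2. Let $z$ be the odds of the good mode of device 1, and let $w$ be the total odds of its other modes. Put $Z=z+w$ and $\rho=z/y$. Initially $\rho=1/M$. With $D=\sigma+y+Z+yZ$,
$$
V=\frac{z+by}D\le b+\delta\rho.\tag{8}
$$
Write $V'=(1-\sigma)V$. An iteration multiplies $y,z,w$ by $e^{\eta g_y},e^{\eta g_z},e^{\eta g_w}$, where
$$
g_y=\frac{b-V'-z}{1+Z},\qquad g_z=\frac{1-V'-by}{1+y},\qquad g_w=-\frac{V'+by}{1+y}.
$$
Substituting (8) also gives
$$
g_y=\frac{(1+y)\big(b\sigma+bw-z(\delta+Z)\big)}{(1+Z)D}.\tag{9}
$$

**The invariants.** We show by induction that
$$
\rho\le M^{-1/2},\qquad z\le1/10,\qquad w\le y.
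$$
Then (8) gives $V_t\le1-\delta/2$ for all $t$, which is the claim.

The bound on $z$ is preserved because $z$ increases only when $by<1$. In that case its new value is at most $e^\eta\rho/b<1/10$.

Put $\alpha=b-V'-z$. By (8), $-(\delta\rho+z)\le\alpha\le1$. The invariants imply $Z-y\le z$, so
$$
(1+y)(g_z-g_y)=\delta+z-by+\frac{\alpha(Z-y)}{1+Z}\le\delta+2z+(\delta\rho+z)y-by\le\delta-\frac y2.\tag{10}
$$

**Phase 1: before $y$ first reaches $8\delta$.** This phase is nonempty only if $\delta=\sqrt{\sigma\log M}/25$. During it,
$$
z(\delta+z)\le16\rho\delta^2\le\sigma/4,\qquad zw\le bw,\qquad Z\le2y\le0.64.
$$
As long as $y\ge\sigma$, we have $(1+Z)D\le8y$, and (9) gives $g_y\ge\sigma/(16y)$. Thus $y$ increases by at least $\eta\sigma/16$ per iteration, and $w\le y$ is preserved because $g_w<0$.

The phase therefore lasts at most $128\delta/(\eta\sigma)+1$ iterations. By (10), the total increase of $\log\rho$ is at most
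$$
128\delta^2/\sigma+\eta\delta\le\tfrac12\log M.
$$

**Phase 2: all later iterations.** While $y\ge4\delta$, inequality (10) gives $g_z-g_y\le-y/(4(1+y))$, so $\rho$ decreases. Also,
$$
g_y\ge-(\delta\rho+z)\ge-\tfrac54z\ge-\frac{by}{1+y}\ge g_w,
$$
so $w\le y$ is preserved.

It remains to check that $y$ stays above $4\delta$. In an iteration with $y\le1$, the new ratio satisfies $\rho'\le\rho(1-\eta y/9)$. Hence $\log y$ falls by at most
$$
\tfrac54\eta\rho y\le12(\rho-\rho').
$$
The total fall over all such iterations is at most $12M^{-1/2}<0.4$. An iteration that starts from $y>1$ ends above $e^{-1/16}>8\delta$. Thus $y\ge8\delta e^{-0.4}>4\delta$ throughout. $\square$

The same proof with $w=0$ gives a binary-action example, with initial odds $y_0/M$ and $y_0$.

### 5.4 Proof of Corollary 1

**(a)** Let $\Gamma(s,a)=V^*(s)-Q^*(s,a)\ge0$, and let $\delta'$ be the bound of Theorem 1(a) with parameter $\sigma'$. Let $\mu$ be the distribution from which $d$ is drawn. Then
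$$
\mathbb E\,\Gamma(s,d(s))\le V^*(s)-V^\mu(s)\le\delta'.
$$
Let $T_s$ be the time of the first visit to $s$ under $d$, starting from $s_0$. It is independent of $d(s)$. Therefore
$$
\mathbb E\big[V^*(s_0)-V^d(s_0)\big]=\mathbb E\sum_t\gamma^t\,\Gamma(s_t,d(s_t))\le\sum_s\frac{\mathbb E[\gamma^{T_s}]\,\delta'}{1-\gamma}\le\frac{\delta'}{(1-\gamma)^2}.
$$
The last step holds because distinct states have distinct first-visit times.

**(b)** Values and advantages here use the parameter $\sigma'$. By Theorem 1(a), $V^*-V_t\le\Delta/2$ for all $t\ge N$. Hence $A_t(s,a)\le-\sigma'\Delta/2$ for every $a\ne a^*(s)$.

For any device $k$ and any $b\ne a_k^*(s)$, it follows that $A_k(s,b)\le-\sigma'\Delta/2$. Since $A_k(s,\cdot)$ has mean zero, $A_k(s,a^*_k(s))\ge0$. Each ratio $\pi_k(b\mid s)/\pi_k(a_k^*(s)\mid s)$ therefore shrinks by a factor of at least $e^{\eta\sigma'\Delta/2}$ per iteration.

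At iteration $N$ these ratios are at most $e^{L+\eta N}/\sqrt{\sigma'}$, and there are $n\le e^L$ of them at each state. This proves convergence and the stated iteration count. $\square$

### 5.5 Proof of Theorem 3

**(a)** Put $c=\sqrt{\sigma/3}$. Let $U=\max_s(V^*(s)-V^\pi(s))$, assume $U>0$, and work at a maximizing state. Subtracting the definitions of the two advantages gives
$$
A^\pi(a)\ge A^*(a)+(1-\gamma_a)U,\tag{11}
$$
where $\gamma_a=\gamma$ for $a\ne0$, and $\gamma_a$ is the constant $\gamma_0$ for $a=0$. Thus $A^\pi(0)\ge-\sigma$. An optimal joint action $a^*$ has $A^\pi(a^*)>0$, so it is not a collision.

Let $-v\in[-1,0]$ be the advantage of a collision. Let $p_k=Z_k/(1+Z_k)$ be the probability that $k$ transmits, and let $\theta_k=\pi(0)(1+Z_k)$ be the probability that no other device does. Then
$$
A_k(m)=\theta_kA^\pi(e_{k,m})-(1-\theta_k)v.\tag{12}
$$
Put $h_k=\max_mA_k(m)$. Waiting is always feasible and $A_k$ has mean zero, so the equilibrium condition gives $A_k(0)\le0$. It also gives two further facts:

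- a device with $p_k>0$ uses only modes attaining $h_k$, and has $h_k\ge0$;
- a device with $h_k>0$ has $Z_k=c$.

Let $J$ be the number of transmitters. Since $\mathbb EA^\pi=0$,
$$
\sum_kp_kh_k=\mathbb E[A^\pi J]=\mathbb E[A^\pi(J-1)]=-\pi(0)A^\pi(0)-v\,\mathbb E(J-1)^+.
$$
Put $X=\mathbb E(J-1)^+/\pi(0)$, and divide by $\pi(0)$:
$$
\sum_k\frac{Z_kh_k}{\theta_k}+vX=-A^\pi(0)\le\sigma.\tag{13}
$$
Every term on the left is nonnegative. Hence $A^\pi(0)\le0$ and $a^*\ne0$, so $a^*=e_{k,m}$ for some option $(k,m)$.

Expanding over sets $I$ of transmitters gives
$$
X=\sum_{|I|\ge2}(|I|-1)\prod_{j\in I}Z_j.
$$
With $G'=G-Z_k$, this implies
$$
X\ge Z_kG',\qquad 2X\ge G^2-cG,\qquad \frac1{\theta_k}-1\le G'+X.
$$
By (12) and (13),
$$
A^\pi(a^*)\le\frac{h_k}{\theta_k}+vG'+\sigma.
$$

If $h_k>0$, then $Z_k=c$, and (13) gives $h_k/\theta_k\le\sigma/c-vG'$. Therefore $A^\pi(a^*)\le3c+\sigma$.

If $h_k\le0$, then $A^\pi(a^*)\le vG+\sigma$. Using $v\le1$ and $vX\le\sigma=3c^2$, we obtain
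$$
(vG)^2\le c\,(vG)+6c^2,
$$
and so $vG\le3c$.

In both cases (11) gives $(1-\gamma)U\le3c+\sigma=\sqrt{3\sigma}+\sigma$.

**(b)** Use model (1) with one state. A success of device $k$ earns $r_k$ and returns to that state. Collisions and full idle steps earn nothing and end the reward stream, so collisions have nonpositive advantage. One device will have reward $1$, so $V^*=1$.

Write $Q_k=(1-\gamma)r_k+\gamma V$. Device $k$ prefers transmitting, is indifferent, or prefers waiting according as $\theta_kQ_k-V$ is positive, zero or negative. Let $c>0$ solve $3c^2+2c^3=\sigma$. Then $\sigma/c\ge\sqrt{3\sigma}$.

*Case 1: some cap $c_k$ is below $c$.* Give device $k$ reward $1$ and all others reward $0$. Let $k$ transmit at its cap while the others stay silent. This is an equilibrium. If $c_k=0$, its value is zero. Otherwise $Q_k=(1+x)V$ with $x=\sigma/c_k\ge\sqrt{3\sigma}$.

*Case 2: all caps are at least $c$.* Give devices 1, 2 and 3 odds $c$ and the reward
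$$
r_1=r_2=r_3=\frac{(1+c)^2-\gamma}{(1+c)^3-\gamma}.
$$
Give device 4 reward $1$ and all remaining devices reward $0$, and keep all of these silent. By (2),
$$
V=\frac{3c\,Q_1}{(1+c)^3-1+\sigma}=\frac{Q_1}{(1+c)^2},
$$
so the three active devices are indifferent. Solving for $V$ gives $Q_4=(1+c)^3V$, so device 4 is indifferent too. The remaining devices prefer to wait. This is an equilibrium with $Q_4=(1+x)V$, where
$$
x=(1+c)^3-1\ge\sigma/c\ge\sqrt{3\sigma}.
$$

In both cases, $(1-\gamma)+\gamma V=(1+x)V$ gives $1-V=x/(1-\gamma+x)$, which is increasing in $x$. $\square$

## 6 Conclusion

Cheap idle slots let independent learners avoid the poor local maxima of a collision channel. In regular networks with small $\sigma$, unmodified NPG from a quiet start has worst-case gap of order $\sqrt{\sigma\log n}$, and idle reweighting removes this gap. Under the best contention window, the worst equilibrium at which collisions do not help loses $\sqrt{3\sigma}/(1-\gamma)$ to first order.

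The results assume a commonly observed state. The learning guarantees count iterations, require uniformly bounded estimation errors, and have constants that we have not optimized. Private observations, and errors controlled only on the states a policy visits, remain open.
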